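\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.92in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pc}{\mathcal{P}}

\title{Exact universality of piecewise linear coupling flows\\ and simplicity of PL homeomorphism groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks represent every piecewise linear (PL) function exactly. We study the invertible counterpart: is every PL homeomorphism a finite composition of affine maps and PL coupling layers, each changing one coordinate? We prove that, on a cube, the answer is yes in dimensions $d\le4$, and yes in every dimension after padding with a single zero. Without padding, for any $d\ge5$, the answer is yes if and only if the group $\Theta=\pi_0\Diff^+(S^4)$ is trivial. We also compute the abelianization of the group of compactly supported PL homeomorphisms of $\R^d$. It vanishes for $d\ne4,5$ and is isomorphic to $\Theta$ for $d=4,5$. Consequently, the identity component of the compactly supported PL homeomorphism group of every connected PL manifold of dimension other than $4$ and $5$ is simple. This answers a question of Epstein from 1970 in those dimensions, and shows that in the remaining two it is equivalent to the triviality of $\Theta$.
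\end{abstract}

\section{Introduction}
Coupling flows are invertible neural networks (INNs) whose layers update some coordinates while keeping the others fixed \cite{NICE,RealNVP}. Their universality over mappings rests on a structure theorem: a compactly supported diffeomorphism that is isotopic to the identity is a finite composition of single-coordinate transforms \cite{Teshima,Lyu}. From this, Lyu et al.\ \cite{Lyu} deduce that affine coupling flows with one padded zero approximate diffeomorphisms together with their derivatives.

Networks built from ReLU units are piecewise linear, and for ordinary ReLU networks much more than approximation is known. They compute exactly the continuous PL functions \cite{Arora}. It is natural to ask for the same statement about invertible networks. Does invertibility by design lose anything, or is every invertible PL map exactly a PL coupling flow?

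The smooth proof cuts an isotopy into short steps whose Jacobians are close to the identity. This fails for PL maps. A compactly supported PL homeomorphism $f$ is isotopic to the identity through the maps $tf(x/t)$, but all of these have the same set of Jacobian matrices as $f$. The lack of usable generators is also the difficulty in an old problem. In 1970 Epstein \cite{Epstein} showed that the identity component of the PL homeomorphism group of a manifold has simple commutator subgroup, and asked whether the group itself is simple. He settled dimension one, and Nariman \cite{Nariman} settled dimension two. To our knowledge the question has been open in every dimension $d\ge3$.

Both problems turn out to have a single obstruction, the group
\[
\Theta=\pi_0\Diff^+(S^4)
\]
of isotopy classes of orientation-preserving diffeomorphisms of the four-sphere. The paper makes three contributions.
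\begin{itemize}
\item We prove exact universality of PL coupling flows, without padding for $d\le4$ and with one padded zero for every $d$. With two padded zeros, additive ReLU couplings suffice.
\item We answer Epstein's question positively in every dimension $d\ne4,5$.
\item We identify the obstruction in all remaining cases. For $d=4,5$ the abelianization of the compactly supported PL group of $\R^d$ is $\Theta$. For $d\ge5$, padding can be dispensed with if and only if $\Theta=0$.
\end{itemize}
We do not compute $\Theta$, which is a well-known problem of four-dimensional topology. Gabai, Gay and Hartman \cite{GGH} have announced that $\Theta\ne0$. We do not use this. Combined with our results, it would give a negative answer to Epstein's question in dimensions $4$ and $5$.

\section{Preliminary}
This section fixes the groups and networks we consider, lists the results we quote, and reviews earlier work.

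\subsection{PL homeomorphism groups}
{\bf PL maps.} A map on $\R^d$ or on a cube is PL if it is continuous and is affine on each of finitely many convex polyhedra covering its domain. We write $\PL_c(\R^d)$ for the group of PL homeomorphisms that equal the identity outside a compact set. Products denote compositions. The abelianization is written additively,
\[
c:\PL_c(\R^d)\longrightarrow H_d=\PL_c(\R^d)/[\PL_c(\R^d),\PL_c(\R^d)].
\]
For a PL manifold $M$ without boundary, $\PL_0(M)$ is the group of PL homeomorphisms joined to the identity by a compactly supported PL isotopy. By the Alexander trick, $\PL_0(\R^d)=\PL_c(\R^d)$.

{\bf Single-coordinate transforms.} These are the PL homeomorphisms of $\R^d$ of the form
\[
\tau(x)=(x_1,\dots,x_{i-1},\tau_i(x),x_{i+1},\dots,x_d),\qquad \tau_i\text{ increasing in }x_i .
\]
Let $E_d\subset\PL_c(\R^d)$ be the subgroup generated by the compactly supported ones.

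\subsection{INNs based on PL coupling layers}
A \emph{PL coupling flow} is a finite composition of invertible affine maps and single-coordinate transforms. It is \emph{additive} if in each transform $\tau_i(x)-x_i$ is independent of $x_i$, as in \cite{NICE}.

Every PL function on $\R^d$ is a maximum of minima of its own affine pieces \cite{Ovchinnikov}. Thus a single-coordinate transform has the form
\begin{equation}\label{maxmin}
\tau_i(x)=\max_a\min_b\big(\alpha_{ab}\,x_i+\ell_{ab}(x)\big),\qquad\alpha_{ab}>0,
\end{equation}
with $\ell_{ab}$ affine and independent of $x_i$. This is a coupling layer computed by a ReLU network.

\subsection{Results quoted from topology}
The groups of $C^1$ and of $C^\infty$ diffeomorphisms below have the same homotopy groups, and we do not distinguish them.
\begin{itemize}
\item[(T1)] The inclusion $SO(k)\to\Diff^+(S^{k-1})$ is a homotopy equivalence for $k\le4$ \cite{Smale,Hatcher}.
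\item[(T2)] For $n\ge5$, the group of diffeomorphisms of $S^n\times[0,1]$ fixing one boundary component pointwise is connected. Hence an orientation-preserving diffeomorphism of $S^n$ that extends to a diffeomorphism of $D^{n+1}$ is isotopic to the identity \cite{Cerf}.
\item[(T3)] For $n=4,5$, every diffeomorphism of $S^n$ extends to a diffeomorphism of $D^{n+1}$ \cite{KM,Milnor}.
\item[(T4)] Identifying $\R^n$ with an open hemisphere gives an isomorphism of abelian groups $\pi_0\Diff_c(\R^n)\cong\pi_0\Diff^+(S^n)$. By (T1)--(T3) these groups vanish for $n\le3$ and $n=5$.
\item[(P1)] An orientation-preserving PL embedding of a $d$-cube in $\R^d$ extends to an element of $\PL_c(\R^d)$. In a connected PL $d$-manifold, $\PL_0(M)$ can move any PL $d$-ball into the interior of any other \cite[Ch.~3]{RS}.
\item[(P2)] Every triangulation of a cube has a collapsible subdivision \cite[Ch.~2]{Hudson}. Here a complex is collapsible if it can be reduced to a vertex by repeatedly deleting a simplex together with a facet of it that lies in no other simplex.
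\item[(P3)] The group $\PL_0(M)$ is generated by homeomorphisms supported in PL balls \cite{HZ}.
\end{itemize}
By (P1), $c$ is invariant under conjugation by affine maps of positive determinant.

\subsection{Related works}
{\bf Universality of coupling flows.} Teshima et al.\ \cite{Teshima} reduced universality to single-coordinate transforms, using the simplicity of diffeomorphism groups. Lyu et al.\ \cite{Lyu} gave a direct argument and treated derivatives and parameters. Ishikawa et al.\ \cite{Ishikawa} treated Sobolev norms and nonsmooth layers, and \cite{Koehler,Draxler} study distributions. All of these are approximation theorems. Lyu et al.\ state the decomposition for all of $\Diff_c(\R^d)$. It holds only on the identity component, since single-coordinate transforms are isotopic to the identity while $\pi_0\Diff_c(\R^6)\ne0$. We borrow the factorization of near-identity maps from \cite{Teshima,Lyu} and the padding construction from \cite{Lyu}, and reprove both.

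{\bf PL homeomorphism groups.} The closest results are those of Epstein \cite{Epstein} and Nariman \cite{Nariman}. Nariman's proof uses classifying spaces of PL foliations and is different from ours. For $d\le3$, our generation statement is close to classical theorems on simplexwise linear isotopies \cite{BS}. Factorizations into near-isometries that need not be PL are studied in \cite{FM,DRS}.

{\bf Smoothing and valuations.} We smooth a PL map one skeleton at a time, following Munkres' obstruction theory \cite{Munkres}. The additional requirement here is that each modification be continuous in the Lipschitz norm, so that it can be converted back into finitely many PL layers. The principle that (T1) makes smoothing essentially canonical up to dimension four is familiar; compare \cite{Lange}. The polytope identity in Appendix~\ref{app:comm} comes from the theory of the polytope algebra \cite{McMullen,PK}.

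\section{Main results}
Section~\ref{sec:structure} describes the structure of $\PL_c(\R^d)$, and Section~\ref{sec:flows} applies it to coupling flows. We outline the arguments here. Complete proofs are in Appendix~\ref{app}.

\subsection{Structure of PL homeomorphism groups}\label{sec:structure}
The first theorem is the PL version of the decomposition into single-coordinate transforms.

\begin{theorem}\label{generation}
For $d\le3$ we have $E_d=\PL_c(\R^d)$. For each $d\ge4$, this equality holds if and only if $\Theta=0$.
\end{theorem}

The link between coupling layers and Epstein's question is the following fact.

\begin{theorem}\label{commutators}
For every $d\ge1$, each element of $E_d$ is a product of commutators in $\PL_c(\R^d)$.
\end{theorem}

The idea is that the graphs of a single-coordinate transform and of the identity enclose a polyhedral region in $\R^{d+1}$. The class in $H_d$ is additive when this region is cut, and it is unchanged by translations and dilations. These properties force it to vanish.

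Even when $E_d$ is not the whole group, we can determine the abelianization.

\begin{theorem}\label{abelianization}
We have $H_d=0$ for $d\ne4,5$, and $H_4\cong H_5\cong\Theta$. The commutator subgroup of $\PL_c(\R^4)$ is $E_4$.
\end{theorem}

The proofs of Theorems~\ref{generation} and~\ref{abelianization} have four steps.

1) We take the closure of $\PL_c(\R^d)$ in the Lipschitz norm. It contains diffeomorphisms and maps with conical singularities. A PL map that can be joined to the identity in this closure lies in $E_d$.

2) A singularity along a simplex of codimension $k$ has a type in $\pi_0\Diff^+(S^{k-1})$, and it can be removed along a path if its type is trivial. This handles $k\le4$. For $k\ge6$, Cerf's theorem lets us move nontrivial types across simplices until they disappear.

3) Only $k=5$ remains, where the types lie in $\Theta$. If $d\ge6$, the singular simplices have positive dimension. Bisecting one shows that its contribution to $H_d$ equals twice itself, and so is zero.

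4) If $d=5$, the singular simplices are points, and the sum of their types is an isomorphism $H_5\to\Theta$. Hatcher's theorem shows that the types do not depend on any choices. Coning gives the corresponding invariant for $d=4$.

\begin{cor}\label{simple}
Let $M$ be a connected PL manifold without boundary, of dimension $d\ge1$. If $d\ne4,5$, then $\PL_0(M)$ is simple. For $d=4$, and also for $d=5$, the group $\PL_0(M)$ is simple for all such $M$ if and only if $\Theta=0$.
\end{cor}
\begin{proof}
We recall the standard argument, as in \cite{Epstein}. Suppose $H_d=0$, and let $N$ be a normal subgroup containing some $n\ne\id$. Choose a PL ball $B$ disjoint from $n(B)$. For $a,b$ supported in $B$ we have $[a,b]=[[a,n],b]\in N$. The interior of $B$ is PL homeomorphic to $\R^d$, so $N$ contains every PL homeomorphism with compact support in it. By (P1) and (P3), $N=\PL_0(M)$. Conversely, if $H_d\ne0$, the commutator subgroup is a proper nontrivial normal subgroup of $\PL_0(\R^d)$.
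\end{proof}

\subsection{Exact universality of coupling flows}\label{sec:flows}
\begin{theorem}\label{flows}
Let $Q=[-1,1]^d$, and let $f:Q\to\R^d$ be PL and injective.
\begin{enumerate}
\item If $d\le4$, then $f$ is the restriction of a PL coupling flow on $\R^d$.
\item For every $d$, there is a PL coupling flow $\Phi$ on $\R^{d+1}$ with $\Phi(x,0)=(f(x),0)$ for all $x\in Q$.
\item For every $d$, there is an additive PL coupling flow $\Phi$ on $\R^{d+2}$ with $\Phi(x,0,0)=(f(x),0,0)$ for all $x\in Q$. If $d\le4$, one padded zero suffices.
\item For each $d\ge5$, the conclusion of (1) holds for all $f$ if and only if $\Theta=0$.
\end{enumerate}
\end{theorem}

Padding helps because it turns a singularity of codimension five into one of codimension six, which can always be removed.

\begin{remark}
The group $E_d$ is also generated by the compactly supported PL residual layers $\id+v$ with $\Lip(v)<1$. One inclusion is Lemma~\ref{near}. For the other, cut the path $(1-t)\id+t\tau$ into short steps. Thus Theorem~\ref{generation} applies equally to invertible ReLU residual networks.
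\end{remark}

\section{Conclusion}
PL coupling flows represent all injective PL maps of a cube exactly, using at most one extra coordinate. The decomposition behind this result answers Epstein's question outside dimensions $4$ and $5$, and reduces those two dimensions to the group $\pi_0\Diff^+(S^4)$. Our proofs give no useful bound on the number of layers. We also leave open the PL version of the parametric decomposition considered in \cite{Lyu}, in which some coordinates must stay fixed throughout.

\appendix
\section{Proofs}\label{app}

\subsection{Proof for Theorem~\ref{commutators}}\label{app:comm}
Write points of $\R^d$ as $(y,x)$, where $x\in\R$ is the coordinate being changed. Identify a transform $(y,x)\mapsto(y,g(y,x))$ with the function $g$. These transforms form a group that is closed under the pointwise maximum $\vee$ and minimum $\wedge$. Composition on either side preserves the order and inversion reverses it, so
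\[
g(g\wedge h)^{-1}h=g(g^{-1}\vee h^{-1})h=h\vee g .
\]
For compactly supported $g,h$ this gives
\begin{equation}\label{lattice}
c(g\vee h)+c(g\wedge h)=c(g)+c(h).
\end{equation}

{\bf Polytopes.} In $\R^{d+1}$, with coordinates $(y,x,x')$, call a hyperplane \emph{increasing} if it has the form $x'=\alpha x+\ell(y)$ with $\alpha>0$ and $\ell$ affine. Call a convex polytope \emph{admissible} if it has nonempty interior and its facets lie in increasing hyperplanes. Such a polytope is $P=\{\Lambda\le x'\le U\}$, where $\Lambda$ is a maximum and $U$ is a minimum of affine transforms. Put
\[
g_P=\Lambda^{-1}(U\vee\Lambda)\in\PL_c(\R^d),\qquad \nu(P)=c(g_P).
\]
For fixed $y$, the set $J=\{x:\Lambda<U\}$ is a bounded interval, possibly empty, and $U(J)=\Lambda(J)$. The map $g_P$ equals $\Lambda^{-1}U$ on $J$ and the identity elsewhere. In particular it depends only on $P$.

Suppose an increasing hyperplane $x'=M(y,x)$ cuts $P$ into a lower part $P_-$ and an upper part $P_+$. Let $W=\Lambda\vee(U\wedge M)$ and $T=U\vee\Lambda$. Then $\Lambda^{-1}W=g_{P_-}$. The functions $W$ and $T$ differ exactly where $\Lambda\vee M<U$, and there they equal $\Lambda\vee M$ and $U$. Hence $W^{-1}T=g_{P_+}$, and $\nu(P)=\nu(P_-)+\nu(P_+)$. Cutting finitely many admissible polytopes by all their facet hyperplanes, we find that for integers $a_i$,
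\begin{equation}\label{valuation}
\sum a_i\mathbf 1_{P_i}=0\ \text{ a.e.}\quad\Longrightarrow\quad\sum a_i\nu(P_i)=0 .
\end{equation}

Replacing $P$ by $\lambda P+(y_0,x_0,x_0')$, with $\lambda>0$, conjugates $g_P$ by $(y,x)\mapsto(\lambda y+y_0,\lambda x+x_0)$. So $\nu$ is invariant under translations and dilations.

{\bf Vanishing of $\nu$.} Let $v_1,\dots,v_n$ be the vertices of $P$. The simplex $S=\{t\in[0,\infty)^n:\sum t_i=n\}$ is covered by the sets $S_i=S\cap\{t_i\ge1\}$. The linear map $t\mapsto\sum t_iv_i$ sends $S\cap\bigcap_{i\in I}S_i$ onto
\[
P_I=(n-|I|)P+\sum_{i\in I}v_i .
\]
Apply inclusion--exclusion for the Euler characteristic in each fibre of this map. A nonempty compact convex set has Euler characteristic one, so $\sum_I(-1)^{|I|}\mathbf 1_{P_I}=0$. For $|I|=n$ the set $P_I$ is a point. All other $P_I$ are admissible and satisfy $\nu(P_I)=\nu(P)$. By \eqref{valuation},
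\[
0=\sum_{|I|<n}(-1)^{|I|}\nu(P)=(-1)^{n+1}\nu(P).
\]

{\bf General transforms.} Let $g$ have compact support. By \eqref{lattice}, $c(g)=c(g\vee\id)-c(g^{-1}\vee\id)$, so it suffices to show $c(g\vee\id)=0$. By \eqref{maxmin}, $g\vee\id=\bigvee_a(U_a\vee\id)$, where each $U_a\le g$ is a minimum of affine transforms. Repeated use of \eqref{lattice} expresses $c(g\vee\id)$ as a signed sum of terms $c(U\vee\id)$, where $U\le g$ is again a minimum of affine transforms. The set $\{U>\id\}$ is bounded. Hence $U\vee\id$ is either the identity or of the form $g_P$, and each term vanishes. \qed

\subsection{The Lipschitz closure of the PL group}
\begin{lemma}\label{near}
If $f\in\PL_c(\R^d)$ and $\Lip(f-\id)<1$, then $f\in E_d$.
\end{lemma}
\begin{proof}
Let $F_i(x)=(f_1(x),\dots,f_i(x),x_{i+1},\dots,x_d)$. Since $\Lip(F_i-\id)<1$, we have $F_i\in\PL_c(\R^d)$. The map $F_iF_{i-1}^{-1}$ changes only coordinate $i$, and $F_0=\id$, $F_d=f$.
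\end{proof}

Write $f_n\to f$ if $\Lip(f_n-f)\to0$ and all the maps equal the identity outside one compact set. A \emph{path} is a family that is continuous in this sense. Let $\U$ be the set of bi-Lipschitz homeomorphisms of $\R^d$ that are limits of elements of $\PL_c(\R^d)$. Recall that if $f$ is a bi-Lipschitz homeomorphism and $\Lip(f'-f)<1/\Lip(f^{-1})$, then $f'$ is one too.

An \emph{approximant} of $f\in\U$ is a map $f'\in\PL_c(\R^d)$ with $\Lip(f'-f)<1/(3\Lip(f^{-1}))$. Two approximants satisfy $\Lip(f''f'^{-1}-\id)<1$. By Lemma~\ref{near} and Theorem~\ref{commutators},
\[
[f]=E_df'\qquad\text{and}\qquad c(f)=c(f')
\]
are well defined. Both are constant along paths in $\U$, because an approximant of $f$ is an approximant of all nearby maps. The extended $c$ is still invariant under conjugation by affine maps of positive determinant.

Composition is not continuous in the Lipschitz norm in general. It is continuous in the following situation.

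\begin{lemma}\label{compose}
Let $Y$ be a compact polyhedron of dimension less than $d$, possibly empty, and let $f\in\U$ be $C^1$ off $Y$.
\begin{enumerate}
\item If $g_n\to g$ are bi-Lipschitz homeomorphisms fixing $Y$ pointwise, then $fg_n\to fg$.
\item If $g\in\U$ fixes $Y$ pointwise, then $fg\in\U$, and there are approximants $f',g'$ of $f,g$ such that $f'g'$ is an approximant of $fg$. In particular $c(fg)=c(f)+c(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $|g_n(x)-g(x)|\le\epsilon_n\min\{1,\dist(g(x),Y)\}$ with $\epsilon_n\to0$. By the chain rule, it suffices to show that $\|Df(p)-Df(q)\|$ is uniformly small when $|p-q|/\min\{1,\dist(p,Y)\}$ is small.

Fix a PL map $f'$ with $\Lip(f-f')\le\epsilon$. Cover $\R^d$ by finitely many closed convex $d$-dimensional polyhedra on which $f'$ is affine. For each such polyhedron $P$, the oscillation of $Df$ on $P\setminus Y$ is at most $2\epsilon$. Let $p\in P$ and $q\in P'$. Disjoint convex polyhedra have positive distance, so $P\cap P'\ne\emptyset$ if the ratio is small. By Hoffman's bound \cite{Hoffman} there is $z\in P\cap P'$ with $|p-z|\le K|p-q|$, where $K$ depends only on the cover. If the ratio is small, $z\notin Y$. Comparing through $z$ gives $\|Df(p)-Df(q)\|\le4\epsilon$.

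(2) Take PL maps $f_n\to f$ and $g_n\to g$, supported in one cube. We first arrange that $g_n$ fixes $Y$. Let $Y^+$ be the union of $Y$ and the closed exterior of the cube. Each component $e$ of $g-g_n$ is PL on $Y^+$ and is $\epsilon_n$-Lipschitz, with $\epsilon_n\to0$. The function
\[
\tilde e(x)=\min_{y\in Y^+}\big(e(y)+\epsilon_n\|x-y\|_1\big)
\]
agrees with $e$ on $Y^+$ and is $\sqrt d\,\epsilon_n$-Lipschitz. It is PL, being a minimum of finitely many value functions of linear programs. Adding these functions to $g_n$ makes it fix $Y$. Now (1) gives
\[
\Lip(f_ng_n-fg)\le\Lip(f_n-f)\Lip(g_n)+\Lip(fg_n-fg)\to0 .\qedhere
\]
\end{proof}

\subsection{Conical singularities and local models}
A map $C$ is \emph{homogeneous} if $C(\lambda w)=\lambda C(w)$ for $\lambda\ge0$. A complex is a finite simplicial complex in $\R^d$. We write $Z^{(j)}$ for the $j$-skeleton, which is empty for $j<0$, and $\sigma^\circ$ for the relative interior of a simplex. Given a $j$-simplex $\sigma$, we put $k=d-j$ and use orthonormal affine coordinates $(u,w)\in\R^j\times\R^k$ with $\sigma\subset\{w=0\}$.

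\begin{defi}
Let $\dim Z<d$. A compactly supported bi-Lipschitz homeomorphism $f$ is \emph{adapted to $Z$} if it is $C^1$ off $|Z|$ and, for each $\sigma\in Z$, it agrees near $\sigma^\circ$ with a map
\[
P_\sigma(u,w)=\ell(u)+C(w),\qquad \ell\text{ affine},\quad C\text{ homogeneous}.
\]
\end{defi}

The map $P_\sigma$ is a bi-Lipschitz homeomorphism of $\R^d$, since it is obtained from a germ of $f$ by dilation. Three facts follow directly from the definition.
\begin{itemize}
\item A map adapted to $Z$ is adapted to every subdivision of $Z$.
\item If $f,m$ are adapted to $Z$ and $m$ fixes $|Z|$ pointwise, then $fm$ and $m^{-1}$ are adapted to $Z$.
\item If $f\in\PL_c(\R^d)$ is supported in the interior of a cube and is affine on the simplices of a triangulation $K$ of that cube, then $f$ is adapted to $K^{(d-1)}$.
\end{itemize}

\begin{lemma}\label{approx}
Every adapted map belongs to $\U$.
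\end{lemma}
\begin{proof}
Call a function approximable at $z$ if, on some ball about $z$, it is a limit of PL functions in the norm $\sup|\cdot|+\Lip(\cdot)$. Local approximations can be glued by a PL partition of unity. Indeed, if $\varphi,a$ are bounded PL functions, then $\varphi a$ is approximated by $\frac14(q(\varphi+a)-q(\varphi-a))$, where $q$ is an even PL function close to $t^2$ in this norm on a large interval. This approximation vanishes wherever $\varphi$ does. So it suffices to show that $f$ is approximable at every point, and then to glue approximations of $f-\id$.

Off $|Z|$, use linear interpolation on fine standard triangulations. For $z\in\sigma^\circ$, use downward induction on $\dim\sigma$. For small $\epsilon$, every point of $z+\{0\}\times\partial[-\epsilon,\epsilon]^k$ lies off $|Z|$ or in an open simplex of larger dimension. By induction and gluing, $C$ restricted to $\partial[-\epsilon,\epsilon]^k$ is a limit of PL maps. Their homogeneous extensions are PL and converge to $C$ in the Lipschitz norm. Hence $f=\ell+C$ is approximable at $z$.
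\end{proof}

{\bf Types.} Let $\Pc=\Pc_{j,k}$ be the group of maps
\[
p(u,w)=(u+a(w),b(w)),
\]
where $a,b$ are homogeneous and $C^1$ off $0$, and $b$ is an orientation-preserving bi-Lipschitz homeomorphism of $\R^k$. With the Lipschitz norm, $\Pc$ is a topological group and an open subset of an affine Banach space. The element $p$ is determined by the restrictions of $a$, $|b|$ and $b/|b|$ to $S^{k-1}$, and the first two range over convex sets. Hence $p\mapsto b/|b|$ is a homotopy equivalence $\Pc\to\Diff^+(S^{k-1})$.

If $f$ is adapted to $Z$ and $\sigma$ is a maximal simplex of $Z$, we can write $P_\sigma=Bp$ with $B$ affine and $p\in\Pc$. The \emph{type} of $f$ at $\sigma$ is the class of $p$ in $\pi_0\Diff^+(S^{k-1})$. It does not depend on $B$, since the linear elements of $\Pc$ form a connected group. If $m$ is adapted to $Z$ and fixes $|Z|$, the type of $fm$ is the sum of the types of $f$ and $m$.

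{\bf A regularized minimum.} Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For a tuple $\lambda$ of positive numbers put
\[
\rho(\lambda)=\frac{\sum_i\omega_i\lambda_i}{\sum_i\omega_i},\qquad\omega_i=\prod_l\chi(\lambda_l/\lambda_i),
\]
and put $\rho(\lambda)=0$ if some entry is not positive. On positive tuples, $\rho$ is smooth and $\min\lambda\le\rho\le2\min\lambda$. Deleting an entry larger than $2\min\lambda$ does not change $\rho$. Since $\rho$ is homogeneous, it follows that $\rho$ is Lipschitz.

Applying $\rho$ to the barycentric coordinates of $\sigma$ gives a function $\rho(u)=\rho_\sigma(u)$ on $\R^j$, positive exactly on $\sigma^\circ$. Near the interior of a proper face, it is a homogeneous function of the barycentric coordinates that vanish on that face. There is $\eta=\eta(Z)>0$ such that, for every maximal $\sigma\in Z$,
\begin{equation}\label{separation}
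\dist(u,\pi)\ge\eta\,\rho_\sigma(u)\qquad\text{for all }u\in\sigma\text{ and }\pi\in Z\setminus\{\sigma\}.
\end{equation}
To see this, take a vertex of $\sigma$ outside $\pi$. Its barycentric function is Lipschitz on $|Z|$, vanishes on $\pi$, and is at least $\rho_\sigma(u)/2$ at $u$.

\begin{lemma}[Local models]\label{model}
Let $\sigma$ be a maximal simplex of $Z$. Let $a:\R^k\to\R^j$ be Lipschitz and let $h$ be a bi-Lipschitz homeomorphism of $\R^k$. Suppose that $v=(a,h-\id)$ is supported in $\{|w|\le\delta\}$, is $C^1$ off $0$, and agrees near $0$ with a homogeneous map $v_0$. Put
\[
m(u,w)=(u,w)+\rho(u)\,v\big(w/\rho(u)\big)
\]
where $\rho(u)>0$, and $m=\id$ elsewhere. Then $m-\id$ is linear in $v$, and
\begin{equation}\label{modelbound}
\Lip(m-\id)\le(1+2\delta\Lip\rho)\Lip(v).
\end{equation}
If $\delta$ is small enough in terms of $Z$ and the Lipschitz constants of $a,h,h^{-1}$, then $m$ is adapted to $Z$ and fixes $|Z|$ pointwise. It equals $\id+v_0(w)$ near $\sigma^\circ$ and is the identity near $|Z|\setminus\sigma$.
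\end{lemma}
\begin{proof}
The map $m-\id$ is continuous and is supported in $T=\{u\in\sigma,\ |w|\le\delta\rho(u)\}$. With $y=w/\rho(u)$, its derivatives in $w$ and $u$ are $Dv(y)$ and $(v(y)-Dv(y)y)\otimes\nabla\rho$. The second has norm at most $2\delta\Lip(v)\Lip(\rho)$, which proves \eqref{modelbound}.

If $a=0$, the same formula with $h^{-1}$ gives a Lipschitz inverse. In general $m=m'm''$, where $m''$ is built from $(0,h-\id)$ and $m'$ from $(ah^{-1},0)$. The map $m'$ preserves $w$, and for small $\delta$ the map $m'-\id$ is $\frac12$-Lipschitz in $u$. So $m$ is a bi-Lipschitz homeomorphism.

It is $C^1$ off $\sigma$, fixes $\sigma$, and has the stated form near $\sigma^\circ$. Near the interior of a proper face, $m-\id$ is a homogeneous function of $w$ and of the barycentric coordinates vanishing on that face. This is the form required for adaptedness. Finally, if $\delta<\eta$, then \eqref{separation} shows that the closed set $T$ meets $|Z|$ only in $\sigma$.
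\end{proof}

When $a=0$ we write $m=S_\sigma h$. Conjugating $h$ by a dilation shrinks its support and changes neither its Lipschitz constants nor its germ at $0$. We do this without comment whenever a small $\delta$ is needed.

\begin{lemma}[Cut-off]\label{cutoff}
Let $\sigma$ be maximal in $Z$, and let $(p_s)_{s\in[0,1]}$ be a $C^1$ path in $\Pc$ with $p_0=\id$. For all large $N$ there is a map $m$ as in Lemma~\ref{model}, with $\delta=e^{-N/2}$, that equals $p_1$ near $\sigma^\circ$ and satisfies
\[
\Lip(m-\id)\le\max_s\Lip(p_s-\id)+O(1/N).
\]
If $p_s$ and $\partial_sp_s$ depend continuously on $s$ and a further parameter $t\in[0,1]$, then one $N$ serves for all $t$, and $m$ depends continuously on $t$. The constant path gives $m=\id$.
\end{lemma}
\begin{proof}
Write $p_s=\id+q_s(w)$, and put
\[
v(w)=q_{s(w)}(w),\qquad s(w)=\chi\big(N^{-1}\log(1/|w|)\big).
\]
Then $v=0$ for $|w|\ge e^{-N/2}$ and $v=q_1$ for $|w|\le e^{-N}$. Since $|\partial_sq_s(w)|=O(|w|)$ and $|\nabla s|=O(1/(N|w|))$, we have $Dv(w)=Dq_{s(w)}(w)+O(1/N)$.

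Write $v=(a,h-\id)$. For large $N$, the matrices $Dh$ and $(Dh)^{-1}$ are bounded independently of $N$, and $|h(w)|$ is comparable to $|w|$. Thus $h$ is a proper local diffeomorphism of $\R^k\setminus\{0\}$, hence a covering. It has one sheet because it is the identity far from $0$. So $h$ is bi-Lipschitz with constants independent of $N$, and Lemma~\ref{model} applies. The estimates are uniform in $t$, and continuity in $t$ follows from \eqref{modelbound} applied to differences.
\end{proof}

\subsection{Removing singularities}
\begin{lemma}\label{remove}
Let $f$ be adapted to $Z$ and have trivial type at a maximal simplex $\sigma$. Then $f$ is joined by a path in $\U$ to a map adapted to $Z\setminus\{\sigma\}$.
\end{lemma}
\begin{proof}
Write $f=Bp$ near $\sigma^\circ$, and choose a $C^1$ path $p_s$ in $\Pc$ from $\id$ to $p^{-1}$. Lemma~\ref{cutoff}, applied to $s\mapsto p_{ts}$, gives a path $m_t$ with $m_0=\id$. By Lemmas~\ref{compose} and~\ref{approx}, $fm_t$ is a path in $\U$. The map $fm_1$ is adapted to $Z$ and equals the affine map $B$ near $\sigma^\circ$.
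\end{proof}

The next lemma shows that one conical point is enough to undo an exotic diffeomorphism in high dimensions.

\begin{lemma}\label{cerfpath}
Let $n\ge6$, and let $h\in\Diff_c(\R^n)$ be smooth and equal to the identity near $0$. Then $h$ is joined to $\id$ by a path of maps that fix $0$ and are adapted to $\{0\}$.
\end{lemma}
\begin{proof}
The support of $h$ lies in the interior of an annulus $S^{n-1}\times[r,R]$. By (T2), $h$ is smoothly isotopic to the identity on this annulus, keeping the outer boundary fixed. By uniqueness of collars, we may take the isotopy to be the identity near the outer boundary and a product $\psi_t\times\id$ near the inner one. Extend it by the identity outside and by $w\mapsto|w|\psi_t(w/|w|)$ inside.
\end{proof}

\begin{prop}[Codimension at least six]\label{six}
Let $d\ge6$, let $K$ be a collapsible complex in $\R^d$, and let $f$ be adapted to $K^{(j)}$ with $-1\le j\le d-6$. Then $f$ is joined to $\id$ by a path in $\U$.
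\end{prop}
\begin{proof}
We use induction on $j$. If $j=-1$, then $f$ is a $C^1$ diffeomorphism. Join it to a smooth one, translate the support away from $0$, and apply Lemma~\ref{cerfpath}.

Let $j\ge0$ and $k=d-j$. If $k=6$, all types vanish by (T4), and Lemma~\ref{remove} removes the $j$-simplices. Assume $k\ge7$ and fix a collapse of $K$. We remove the $j$-simplices in the order in which the collapse deletes them. If $j=0$, the final vertex comes last. At each stage $f$ is adapted to the complex $Z$ consisting of $K^{(j-1)}$ and the $j$-simplices not yet removed. Let $\sigma$ be the next one. By Lemma~\ref{remove}, it suffices to make its type trivial along a path. There are three cases.

\emph{Case 1: $\sigma$ is deleted as a facet of a $(j+1)$-simplex $\tau$.} Then all proper faces of $\tau$ are still in $Z$. Take a smooth $h\in\Diff_c(\R^{k-1})$ that is the identity near $0$, and a path $h_t$ from $\id$ to $h$ as in Lemma~\ref{cerfpath}. Apply Lemma~\ref{model} to $Z\cup\{\tau\}$. The maps $S_\tau h_t$ form a path in $\U$ and fix $|Z|$, so $f\,S_\tau h_t$ is a path in $\U$. The map $S_\tau h$ is the identity near $\tau^\circ$, so it is adapted to $Z$.

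Let $s$ be the barycentric coordinate of $\tau$ that vanishes on $\sigma$. Near $\sigma^\circ$ we have $\rho_\tau=\max(s,0)$. Thus $S_\tau h$ acts on the normal space of $\sigma$ by $(s,w')\mapsto(s,s\,h(w'/s))$ for $s>0$ and by the identity for $s\le0$. Its type is therefore the image of $h$ under the isomorphism (T4). Choose $h$ so that this cancels the type of $f$.

\emph{Case 2: $\sigma$ is deleted together with its facet $\pi$.} Then $\sigma$ is the only $j$-simplex of $Z$ containing $\pi$. We show that its type is already trivial. Write $u=(u',s)$, so that $\sigma=\{w=0,\ s\ge0\}$ near $\pi^\circ$. After composing with an affine map, $f(u,w)=(u+a(w),b(w))$ near $\sigma^\circ$.

Near $\pi^\circ$, the $(s,w)$-component of $f$ is a homogeneous bi-Lipschitz homeomorphism of $\R^{k+1}$ that is $C^1$ off the ray $\{w=0,\ s\ge0\}$. It induces a homeomorphism $\beta$ of the sphere $S^k$ of rays, which is a diffeomorphism off one point. Near that point, in the chart $s=1$,
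\[
\beta(w)=\frac{b(w)}{1+a_s(w)},
\]
where $a_s$ is the $s$-component of $a$. So $\beta$ maps a small round ball onto a star-shaped region bounded by a $C^1$ radial graph, and it moves boundary directions by $b/|b|$. The closed complements of these two regions in $S^k$ are discs, and $\beta$ is a diffeomorphism between them. Hence $b/|b|$ extends to a diffeomorphism of $D^k$. By (T2) the type is trivial.

\emph{Case 3: $\sigma$ is the final vertex.} Then $f$ is a homeomorphism of $S^d=\R^d\cup\{\infty\}$ that is a diffeomorphism off $\sigma$. The disc argument of Case~2 applies with $\beta=f$.
\end{proof}

{\bf Models in codimension five.} Let $\psi\in\Diff^+(S^4)$ and $b(w)=|w|\psi(w/|w|)$. By (T3), together with uniqueness of collars and of embedded discs, there is a diffeomorphism $D$ of $\R^5$ that equals $b$ for $|w|\ge1$ and is the identity near $0$. Then
\[
h_\psi=D^{-1}b
\]
fixes $0$, is adapted to $\{0\}$, and has type $[\psi]\in\Theta$.

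\begin{prop}\label{reduction}
Let $f\in\PL_c(\R^d)$.
\begin{enumerate}
\item If $d\le4$, then $f$ is joined in $\U$ to a diffeomorphism.
\item If $d\ge5$, then $f$ is joined in $\U$ to a map $f_1$ adapted to a complex $Z$ of dimension $d-5$. Let $\sigma_1,\dots,\sigma_r$ be the $(d-5)$-simplices of $Z$. Choose $\psi_i$ so that $-[\psi_i]$ is the type of $f_1$ at $\sigma_i$, and put $n_i=S_{\sigma_i}h_{\psi_i}$. Then $[f_1n_1\cdots n_r]=E_d$.
\item If $d\ge6$, then $c(n_i)=0$ for each $i$.
\end{enumerate}
\end{prop}
\begin{proof}
By (P2), $f$ is adapted to $K^{(d-1)}$ for a collapsible triangulation $K$ of a cube. Types in codimension at most four vanish by (T1). Repeated use of Lemma~\ref{remove} therefore joins $f$ to a map $f_1$ adapted to $Z=K^{(d-5)}$. This proves (1).

For (2), the map $f_1n_1\cdots n_r$ is adapted to $Z$ and has trivial type at every $\sigma_i$. So it is joined to a map adapted to $K^{(d-6)}$. That map is joined to the identity, by (T4) if $d=5$ and by Proposition~\ref{six} if $d\ge6$.

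For (3), write $n=S_\sigma h$ with $\dim\sigma=d-5\ge1$. Bisecting an edge divides $\sigma$ into two simplices $\sigma',\sigma''$. With their faces they form a complex $K'$, which is a cone and hence collapsible. Put $n'=S_{\sigma'}h$ and $n''=S_{\sigma''}h$. Each is conjugate to $n$ by an orientation-preserving affine map acting on $u$ alone. Thus $c(n')=c(n'')=c(n)$.

All three maps are adapted to $K'$ and fix $\sigma$. Near the interior of $\sigma'$ we have $n'=n$ and $n''=\id$, and the symmetric statement holds for $\sigma''$. So $n^{-1}n'n''$ is the identity near both interiors, and is adapted to the $(d-6)$-skeleton of $K'$. By Proposition~\ref{six} and Lemma~\ref{compose},
\[
0=c(n^{-1}n'n'')=-c(n)+c(n')+c(n'')=c(n).\qedhere
\]
\end{proof}

\subsection{The invariant with values in $\Theta$}
Let $\V$ be the space of orientation-preserving homogeneous bi-Lipschitz homeomorphisms of $\R^5$ that are limits of homogeneous PL maps in the Lipschitz norm. It contains $\Pc_{0,5}$, and $\pi_0\Pc_{0,5}=\Theta$.

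We use Lemmas~\ref{compose}--\ref{remove} for homogeneous maps. In this version, homogeneity replaces compact support, $Z$ is a simplicial fan, and $Y=|Z|$. The simplices to be removed are cones of positive dimension, and their barycentric coordinates are the linear coordinates with respect to fixed generators of the rays. The proofs need only the following adjustments. In Lemma~\ref{compose}, the polyhedra are cones and always meet, so $\dist(\cdot,Y)$ replaces $\min\{1,\dist(\cdot,Y)\}$, and we take $Y^+=Y$. In Lemma~\ref{approx}, we approximate on the boundary of a cube and extend homogeneously. The local models are homogeneous because $\rho$ is.

\begin{prop}\label{theta}
The inclusion $\Pc_{0,5}\subset\V$ induces a bijection on path components. The resulting map $\theta:\V\to\Theta$ satisfies $\theta(FF')=\theta(F)+\theta(F')$ for PL maps $F,F'\in\V$.
\end{prop}
\begin{proof}
\emph{Surjectivity.} Each component of $\V$ contains a PL map, which is adapted to the $4$-skeleton of a complete simplicial fan. All nonzero cones have codimension at most four. By (T1) and Lemma~\ref{remove} they can all be removed.

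\emph{Injectivity.} Suppose $G_0,G_1\in\Pc_{0,5}$ are joined in $\V$. Below, $C$ denotes constants that depend only on $G_0,G_1$. Fix a small $\epsilon>0$. Approximating the given path, we obtain a polygonal path $F_t$ of PL maps in $\V$ with
\[
\Lip(F_i-G_i)\le\epsilon,\qquad i=0,1.
\]
All $F_t$ are linear on the cones of one complete simplicial fan.

We claim the following for $1\le j\le4$. A path of maps adapted to the $j$-skeleton, with endpoint error at most $\epsilon$, can be replaced by a path of maps adapted to the $(j-1)$-skeleton, with endpoint error at most $C\epsilon$. Four applications give a path in $\Pc_{0,5}$. For small $\epsilon$ its endpoints are joined to $G_0,G_1$ by segments in $\Pc_{0,5}$, so injectivity follows.

To prove the claim, fix a $j$-dimensional cone $\sigma$ and a point $z\in\sigma^\circ$. Near $\sigma^\circ$, the map $F_t$ equals some $P_t(u,w)=L_tu+C_t(w)$, where $L_t$ is linear and injective. Dilating about $z$ shows that $P_t$ is continuous in $t$ and that $\Lip(P_i-DG_i(z))\le\epsilon$ for $i=0,1$. Let $B_i$ be the linear map that equals $L_i$ on $\R^j$ and $DG_i(z)$ on its orthogonal complement. Then $\det B_i>0$ and
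\[
\Lip(P_i^{-1}B_i-\id)\le C\epsilon .
\]
Restriction to $\R^j$ makes $GL^+_5(\R)$ a bundle with connected fibre over the space of injective linear maps. So there is a path $B_t$ in $GL_5^+(\R)$ with these endpoints and with $B_t|_{\R^j}=L_t$. Put $p_t=P_t^{-1}B_t\in\Pc_{j,5-j}$.

Joining $p_0$ and $p_1$ to $\id$ by segments gives a loop in $\Pc_{j,5-j}$. By (T1), every class in $\pi_1\Pc_{j,5-j}$ is represented by a loop in $SO(5-j)$. After multiplying $B_t$ on the right by such a loop, we may assume that our loop is contractible. Hence there is a continuous family $p_{t,s}$ in $\Pc_{j,5-j}$ with
\[
p_{t,0}=\id,\qquad p_{t,1}=p_t,\qquad p_{i,s}=(1-s)\id+s\,p_i\quad(i=0,1).
\]
Replace it by a Bernstein polynomial in $s$ of high degree. This preserves the three conditions, stays in the open set $\Pc_{j,5-j}$, and makes the family smooth in $s$.

Lemma~\ref{cutoff} now gives a path $m_t^\sigma$ that equals $p_t$ near $\sigma^\circ$. Let $M_t$ be the product of these maps over all $j$-cones $\sigma$. For large $N$, \eqref{separation} shows that the factors move disjoint sets. Thus, for $i=0,1$,
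\[
\Lip(M_i-\id)\le C\epsilon+O(1/N),\qquad |M_i(x)-x|=O(e^{-N/2})|x| .
\]
The implied constants may depend on the fan and the homotopies, but $N$ is chosen last. By Lemma~\ref{compose}, $F_tM_t$ is a path. It equals the linear map $B_t$ near $\sigma^\circ$, so it is adapted to the $(j-1)$-skeleton. Finally, $DG_i$ is continuous off $0$ and constant along rays, so for large $N$,
\[
\Lip(F_iM_i-G_i)\le\epsilon\Lip(M_i)+\Lip(G_iM_i-G_i)\le C\epsilon .
\]
This proves the claim.

\emph{Additivity.} Join $F,F'$ to $G,G'\in\Pc_{0,5}$ by paths $F_t,F'_t$ in $\V$. Since $F'$ is PL, $F_tF'$ is a path in $\V$. By Lemma~\ref{compose} with $Y=\{0\}$, so is $GF'_t$. Together they join $FF'$ to $GG'$.
\end{proof}

\subsection{Proof for Theorem~\ref{abelianization}}\label{app:ab}
{\bf Dimensions $d\le3$.} By Proposition~\ref{reduction}(1) and (T4), every $f\in\PL_c(\R^d)$ is joined to $\id$ in $\U$. So $f\in E_d$, and $H_d=0$ by Theorem~\ref{commutators}.

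{\bf Dimensions $d\ge6$.} Proposition~\ref{reduction} and Lemma~\ref{compose} give $c(f)=c(f_1)=-\sum_ic(n_i)=0$.

{\bf Dimension $4$.} For $f\in\U$ define a homogeneous map of $\R\times\R^4$ by
\[
\iota f(s,w)=(s,s\,f(w/s))\quad(s>0),\qquad \iota f=\id\quad(s\le0).
\]
The operation $\iota$ respects composition and takes PL maps to PL maps. By the derivative computation in Lemma~\ref{model}, it takes convergent sequences to convergent sequences. So it maps $\U$ to $\V$, and $\vartheta_4=\theta\circ\iota$ is constant along paths and is a homomorphism on $\PL_c(\R^4)$. For a diffeomorphism $g$, the value $\vartheta_4(g)$ is the class of $g$ under (T4). Taking approximants shows that $\vartheta_4:\PL_c(\R^4)\to\Theta$ is onto.

If $\vartheta_4(f)=0$, then the diffeomorphism given by Proposition~\ref{reduction}(1) is isotopic to the identity, so $f\in E_4$. Since $\Theta$ is abelian,
\[
\ker\vartheta_4\subset E_4\subset[\PL_c(\R^4),\PL_c(\R^4)]\subset\ker\vartheta_4 .
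\]
Thus $E_4$ is the commutator subgroup and $H_4\cong\Theta$.

{\bf Dimension $5$.} For $f\in\U$ and $z\in\R^5$, let
\[
T_zf(x)=\lim_{\lambda\downarrow0}\frac{f(z+\lambda x)-f(z)}{\lambda}.
\]
This limit exists for PL maps and therefore for their limits, and $\Lip(T_zf-T_zg)\le\Lip(f-g)$. Hence $T_zf\in\V$, and $\theta(T_zf)$ is constant along paths. For $f\in\PL_c(\R^5)$, take $f_1$ as in Proposition~\ref{reduction}(2). Then $\theta(T_zf)$ is the type of $f_1$ if $z$ is one of the points $\sigma_i$, and it is zero otherwise. So
\[
\vartheta_5(f)=\sum_{z\in\R^5}\theta(T_zf)
\]
is a finite sum. The chain rule $T_z(fg)=T_{g(z)}f\circ T_zg$ and Proposition~\ref{theta} show that $\vartheta_5$ is a homomorphism. It is onto, because it takes the value $[\psi]$ on approximants of $h_\psi$.

Suppose $\vartheta_5(f)=0$, and let $h=h_{\psi_1}\cdots h_{\psi_r}$. This map is adapted to $\{0\}$ and has type $-\vartheta_5(f)=0$. By Lemma~\ref{remove} and (T4), $c(h)=0$. Each $n_i$ is conjugate to $h_{\psi_i}$ by a translation and a dilation. Therefore
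\[
c(f)=-\sum_ic(n_i)=-\sum_ic(h_{\psi_i})=-c(h)=0 .
\]
So $\vartheta_5$ induces an isomorphism $H_5\to\Theta$. \qed

\subsection{Proofs for Theorems~\ref{generation} and~\ref{flows}}
Reflections are allowed in a coupling flow. By (P1), we may therefore assume in Theorem~\ref{flows} that $f$ is the restriction of an element of $\PL_c(\R^d)$, which we also call $f$.

\subsubsection{Dimensions at most four}
Theorem~\ref{generation} for $d\le4$ was proved in Appendix~\ref{app:ab}. It gives Theorem~\ref{flows}(1) for $d\le3$. For $d=4$, choose $g\in\PL_c(\R^4)$ with $c(g)=-c(f)$ and with support disjoint from $Q$, for instance a translate of $f^{-1}$. Then $fg\in E_4$, and $fg=f$ on $Q$.

\subsubsection{Dimensions at least five, without padding}
If $\Theta=0$, we can take every $n_i=\id$ in Proposition~\ref{reduction}(2). Hence $E_d=\PL_c(\R^d)$.

Suppose $\Theta\ne0$. By Proposition~\ref{theta} there is a PL map $G\in\V$ with $\theta(G)\ne0$. We show that $f=\id_{\R^{d-5}}\times G$ does not agree on $Q$ with any PL coupling flow $\Phi$. With (P1), this completes Theorems~\ref{generation} and~\ref{flows}(4).

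Assume that it does. Deform the single-coordinate layers $\tau$ of $\Phi$ to the identity by $(1-t)\tau+t\,\id$, one at a time, starting from the output. This gives a polygonal path $F_t$ of PL homeomorphisms from $F_0=\Phi$ to an affine map $F_1$. All $F_t$ are affine on the cells of one finite hyperplane arrangement.

Choose $z\in\R^{d-5}\times\{0\}$ in the interior of $Q$, lying only on those hyperplanes of the arrangement that contain $\R^{d-5}\times\{0\}$. Then $T_zF_t(u,w)=L_tu+C_t(w)$, with $L_t$ linear and injective. Extend $L_t$ to a path $B_t$ in $GL_d(\R)$ with $B_0=\id$. The $w$-component of $B_t^{-1}T_zF_t$ depends only on $w$, and it is a path in $\V$ from $G$ to a linear map. This contradicts $\theta(G)\ne0$.

\subsubsection{One padded zero}
For $d\le4$, Theorem~\ref{flows}(2) follows from (1), so let $d\ge5$. Define the subgroup
\[
\widehat E=\{f\in\PL_c(\R^d):\ \text{some }e\in E_{d+1}\text{ satisfies }e(x,0)=(f(x),0)\text{ for all }x\}.
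\]
We show that $\widehat E=\PL_c(\R^d)$.

First, $E_d\subset\widehat E$. Let $\tau$ be a compactly supported single-coordinate transform, and put $\mu(s)=\max(M-|s|,0)$ with $M=\sup|\tau-\id|$. Replacing $x_i$ by the median of $\tau_i(x)$, $x_i-\mu(s)$ and $x_i+\mu(s)$ defines a compactly supported single-coordinate transform of $\R^{d+1}$ that restricts to $\tau$ on $\{s=0\}$. By Proposition~\ref{reduction}(2) and Lemma~\ref{compose}(2), it now suffices to show that each model $n=S_\sigma h_\psi$ has an approximant in $\widehat E$.

Recall that $h_\psi=D^{-1}b$. Put $D_r(w)=rD(w/r)$ for $r>0$ and $D_0=b$, so that $D_r(w)=b(w)$ whenever $|w|\ge r$. Let $\kappa:\R\to[0,1]$ be positive and smooth off $0$, equal to $|s|$ near $0$, and equal to $1$ for $|s|\ge2$. Define
\[
\hat h(w,s)=\big(D^{-1}D_{\kappa(s)}(w),\,s\big),\qquad (w,s)\in\R^5\times\R .
\]
This map is a compactly supported bi-Lipschitz homeomorphism that is $C^1$ off the origin. Near the origin it equals the homogeneous map $(D_{|s|}(w),s)$, and on $\{s=0\}$ it equals $h_\psi$.

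Hence $\hat n=S_\sigma\hat h$ is a map of $\R^{d+1}$ that preserves $s$ and restricts to $n$ on $\{s=0\}$. It is adapted to the complex of faces of $\sigma$, which is collapsible and has dimension $(d+1)-6$. By Proposition~\ref{six}, all approximants of $\hat n$ lie in $E_{d+1}$. Take PL maps converging to $\hat n$ and replace their last component by $s$. They still converge to $\hat n$, and their restrictions to $\{s=0\}$ converge to $n$. So $n$ has an approximant in $\widehat E$, which proves Theorem~\ref{flows}(2).

\subsubsection{Additive layers}
We use the construction of Lyu et al.\ \cite{Lyu}. A single-coordinate transform $\tau$ of $\R^n$ is realized on $\R^n\times\{0\}$ by
\[
(x,0)\longmapsto(x,\tau_i(x))\longmapsto(\tau(x),x_i)\longmapsto(\tau(x),0).
\]
The first step is an additive PL layer and the second is a permutation. The third is the additive PL layer $(y,s)\mapsto(y,\,s-(\tau^{-1})_i(y))$. Applying this to every single-coordinate layer of the flows in parts (1) and (2), with the same extra coordinate each time, proves Theorem~\ref{flows}(3). \qed

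\end{document}
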